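# Nearest Neighbor Estimation: The Risk Bounds from a Single Inequality

Claude

*Autonomous unpublished manuscript*

*Abstract*—Let $r^*(x)$ be the conditional Bayes risk for estimating a parameter from an observation $x$ in a separable metric space, and let $r(x)$ be the large sample conditional risk of the nearest neighbor rule. Cover's theorem states that, if the relevant conditional moments are continuous almost everywhere, then $r\le 2r^*$ for metric loss, and $r=(1+1/k)r^*$ for squared-error loss with $k$ neighbors. The unconditional risks obey the same relations if the metric loss is also bounded, or under Lipschitz and moment conditions.

It will be shown that all of these statements follow from one union bound. The bound replaces the lemma on convergence of the nearest neighbor, the separate limit arguments for the different rules, and an interchange of limit and expectation which the original proof leaves unjustified.

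Two provisos are needed, and examples show that neither can be omitted. The conditional risk must be finite for at least one sample size. For metric loss, the exceptional set in the continuity hypothesis must not depend on the parameter, which is automatic if the parameter space is separable.

## I. Introduction

Let $(x,\theta),(x_1,\theta_1),(x_2,\theta_2),\dots$ be independent pairs with a common distribution on $X\times\Theta$, where $(X,\rho)$ is a separable metric space. Arrange the first $n$ samples by distance from $x$, giving ties to the lower index, and call the first $k$ of them $x_n^{[1]},\dots,x_n^{[k]}$. The nearest neighbor (NN) rule estimates $\theta$ by the parameter attached to $x_n^{[1]}$. When $\Theta$ is a vector space, the $k$ NN rule uses the average of the parameters attached to $x_n^{[1]},\dots,x_n^{[k]}$.

The large sample risks of these rules were found by Cover [1], whose argument is the shortest I know in this generality. It starts from the lemma of Cover and Hart [2] that $x_n^{[1]}\to x$ with probability 1. It then finds the limiting risk given the neighbors, separately for metric loss, for squared error, and for $k$ neighbors. It remains to average over the neighbors. This is immediate for bounded loss. For unbounded loss it requires a uniform integrability argument, which [1] does not supply.

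Later work removes the continuity hypotheses in Euclidean space, by the cone covering of Stone [3] or by differentiation of measures, as in Devroye [4]; see also [5]. These tools are not available in every separable metric space. Györfi, Pestov, Walk, and Weiss [6] treat unbounded responses in metric spaces through conditions on the density of a selected neighbor.

The purpose of this paper is to prove Theorems 1 and 2 of [1], with their four corollaries, by estimating the averaged risk directly. The proof rests on one observation: *given a ball about $x$, either all the selected samples are inside it, or all the discarded samples are outside it.* The resulting inequality serves for every loss function and every $k$. Each theorem then reduces to evaluating one function at one point and checking that it is continuous there.

The ingredients are not new. The triangle inequality and variance computations are Cover's, and Gneiting [7] isolates the former as a statement about two independent copies. The remark on support points is from [2]. Cesari and Colomboni [8] split according to a ball and sum over the index of the neighbor, for one neighbor and a bounded function. The sum over subsets is the device used in the compression bound of Littlestone and Warmuth [9]. What is contributed here is the use of that device to compare the $n$-sample risk with the risk at one fixed sample size. This makes unbounded losses as easy to handle as bounded ones.

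## II. Preliminaries

Let $\Theta$ be a measurable space, let $L:\Theta\times\Theta\to[0,\infty)$ be a measurable loss function, and let $P_y$ be the conditional distribution of $\theta$ given $x=y$. The conditional Bayes risk, assumed measurable as in [1], and the Bayes risk are

$$r^*(x)=\inf_{a\in\Theta}\int L(t,a)\,P_x(dt),\qquad R^*=E\,r^*(x). \tag{1}$$

Let $h_x(y_1,\dots,y_k)$ be the expected loss when $\theta$ has distribution $P_x$ and the estimate is formed from $k$ parameters with distributions $P_{y_1},\dots,P_{y_k}$, all $k+1$ variables being independent. Given the observations $x,x_1,\dots,x_n$, the parameters are independent with distributions $P_x,P_{x_1},\dots,P_{x_n}$, and the choice of neighbors is determined. The conditional and unconditional $n$-sample risks are therefore

$$r_n(x)=E\{h_x(x_n^{[1]},\dots,x_n^{[k]})\mid x\},\qquad R_n=E\,r_n(x). \tag{2}$$

Their limits as $n\to\infty$ are written $r(x)$ and $R$. An estimate independent of $\theta$ cannot do better than the best constant, so $h_x\ge r^*(x)$ and $R_n\ge R^*$. If $R^*=\infty$, every claim below about $R$ is thus trivial, and in proving those claims we assume $R^*<\infty$.

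Call a point of $X$ a *support point* if every open ball about it has positive probability. Almost every $x$ is a support point, because by separability the union of all open balls of probability zero is the union of countably many of them.

*Lemma 1:* Fix a support point $x$. Let $h:X^k\to[0,\infty]$ be measurable, and continuous at $(x,\dots,x)$ with finite value $c$ there. Put $H_n=h(x_n^{[1]},\dots,x_n^{[k]})$. If $EH_m<\infty$ for some $m\ge k$, then $EH_n\to c$.

*Proof of Lemma 1:* Given $\epsilon>0$, choose an open ball $U$ centered at $x$ such that $|h-c|\le\epsilon$ on $U^k$. Let $q<1$ be the probability that a sample misses $U$. For $S\subset\{1,\dots,n\}$ with $|S|=m$, let $H_S$ be the value of $h$ at the $k$ nearest samples among those indexed by $S$.

When $S$ indexes the $m$ nearest samples, $H_S=H_n$. If these $m$ samples all lie in $U$, then $|H_n-c|\le\epsilon$. If one of them misses $U$, so do the remaining $n-m$ samples. In both cases,

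$$|H_n-c|\le\epsilon+\sum_{|S|=m}|H_S-c|\;\mathbf 1\{x_i\notin U\text{ for all } i\le n,\ i\notin S\}. \tag{3}$$

For each fixed $S$, the variable $H_S$ is distributed as $H_m$ and is independent of the indicator beside it. Hence

$$E|H_n-c|\le\epsilon+\binom nm q^{\,n-m}\,E|H_m-c|. \tag{4}$$

The last term tends to zero as $n\to\infty$, and $\epsilon$ is arbitrary. ∎

*Remarks:* If the finiteness hypothesis fails, then $EH_n=\infty$ for all $n$, so the hypothesis is also necessary. Even then, $H_n\to c$ with probability 1, since $U$ eventually contains $k$ samples. This is the argument of [2]. It is not used below, but applied to $h_x$ it gives the limits conditional on the neighbors, such as (19) and (35) of [1], with no finiteness proviso.

For the corollaries, note that the $k$ nearest samples are, in total, no farther from $x$ than $x_1,\dots,x_k$ are. Thus for $s>0$,

$$\frac1k\sum_{j=1}^kE\{\rho^s(x,x_n^{[j]})\mid x\}\le E\{\rho^s(x,x_1)\mid x\}. \tag{5}$$

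## III. Metric Loss Function

In this section $k=1$, and $L$ is symmetric and satisfies the triangle inequality. Write

$$\ell_a(y)=\int L(t,a)\,P_y(dt),\qquad\text{so that}\qquad h_x(y)=\int\ell_a(y)\,P_x(da). \tag{6}$$

*Theorem 1:* Suppose that, at almost every $x$, all the functions $\ell_a$, $a\in\Theta$, are finite and continuous. Then, for almost every $x$ such that $r_m(x)<\infty$ for some $m$, the limit $r(x)$ exists and

$$r^*(x)\le r(x)\le 2r^*(x). \tag{7}$$

*Proof of Theorem 1:* Let $x$ be a support point at which the hypotheses hold. For any $b\in\Theta$, the triangle inequality gives

$$\ell_a(y)\le L(a,b)+\ell_b(y). \tag{8}$$

Setting $y=x$ and integrating with respect to $P_x(da)$ gives $h_x(x)\le2\ell_b(x)$ for every $b$. Thus $r^*(x)\le h_x(x)\le 2r^*(x)$.

For $y$ near $x$, (8) bounds $\ell_a(y)$ by $L(a,b)+\ell_b(x)+1$, which is $P_x$-integrable in $a$. So $h_x$ is continuous at $x$ by dominated convergence, and Lemma 1 gives $r(x)=h_x(x)$. ∎

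*Remarks:* In [1], each $\ell_a$ is assumed continuous almost everywhere. If $\Theta$ is separable under $L$, this is equivalent to our hypothesis. Indeed, $|\ell_a-\ell_b|\le L(a,b)$, so every $\ell_a$ is a uniform limit of functions $\ell_b$ with $b$ in a countable dense set.

The proof in [1] uses only the continuity at $x$ of the one function $\ell_b$ for which $b$ is the Bayes estimate at $x$. That suffices here too, with $\limsup r_n(x)$ in place of $r(x)$. One applies Lemma 1 to $\ell_b$ and uses $h_x\le\ell_b+\ell_b(x)$ and $\ell_b\le h_x+\ell_b(x)$.

*Corollary 1 of Theorem 1:* If the continuity hypothesis of Theorem 1 holds and $L$ is bounded, then $R$ exists and $R^*\le R\le2R^*$.

*Corollary 2 of Theorem 1:* The same conclusion holds if $E\rho(x,x_1)<\infty$ and the $\ell_a$ are finite with $|\ell_a(y)-\ell_a(z)|\le A\rho(y,z)$ for a constant $A$ and all $a,y,z$.

*Proof of Corollaries 1 and 2:* In the first case, $r_n(x)\le\sup L$. In the second, the $\ell_a$ are continuous and $h_x(y)\le h_x(x)+A\rho(x,y)$, so (5) gives

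$$r_n(x)\le2r^*(x)+A\,E\{\rho(x,x_1)\mid x\}. \tag{9}$$

In both cases $r_n$ has an integrable bound independent of $n$. Thus Theorem 1 applies at almost every $x$, and $R=E\,r(x)$ by dominated convergence. ∎

## IV. Squared-Error Loss Function

Now let $\Theta$ be a finite-dimensional inner-product space, let $L(a,b)=\|a-b\|^2$, and fix any $k\ge1$. Write

$$\mu_1(y)=\int t\,P_y(dt),\qquad \mu_2(y)=\int\|t\|^2P_y(dt),\qquad \sigma^2=\mu_2-\|\mu_1\|^2. \tag{10}$$

Then $r^*(x)=\sigma^2(x)$ wherever $\mu_2(x)$ is finite.

*Theorem 2:* Suppose that $\mu_1$ and $\mu_2$ are finite and continuous at almost every $x$. Then, for almost every $x$ such that $r_m(x)<\infty$ for some $m\ge k$, the $k$ NN rule satisfies

$$r(x)=(1+1/k)\,r^*(x). \tag{11}$$

In particular, $r(x)=2r^*(x)$ for the NN rule.

*Proof of Theorem 2:* Let $x$ be a support point at which the hypotheses hold. A second moment is a variance plus a squared mean, and variances of independent terms add. Hence, for $y_1,\dots,y_k$ near $x$,

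$$h_x(y_1,\dots,y_k)=\sigma^2(x)+\frac1{k^2}\sum_{j=1}^k\sigma^2(y_j)+\Big\|\mu_1(x)-\frac1k\sum_{j=1}^k\mu_1(y_j)\Big\|^2. \tag{12}$$

This is continuous at $(x,\dots,x)$, with value $(1+1/k)\sigma^2(x)$. Apply Lemma 1. ∎

*Corollary of Theorem 2:* Suppose that $E\rho^2(x,x_1)<\infty$, that $\mu_2$ is finite, and that for constants $A,B$ and all $y,z$,

$$\|\mu_1(y)-\mu_1(z)\|^2\le A\rho^2(y,z),\qquad|\sigma^2(y)-\sigma^2(z)|\le B\rho^2(y,z). \tag{13}$$

Then $R=(1+1/k)R^*$. In particular, $R=2R^*$ for the NN rule.

*Proof of Corollary:* Here $\mu_1$ and $\mu_2$ are continuous, and (12) holds everywhere. By (13) and the convexity of the squared norm,

$$h_x(y_1,\dots,y_k)\le2r^*(x)+\frac{A+B}k\sum_{j=1}^k\rho^2(x,y_j). \tag{14}$$

By (5), $r_n(x)$ is therefore at most the integrable function $2r^*(x)+(A+B)E\{\rho^2(x,x_1)\mid x\}$. Thus Theorem 2 applies at almost every $x$, and $R=E\,r(x)$ by dominated convergence. ∎

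*Remarks:* Theorem 2 and its corollary contain Theorem 2 of [1] and both of its corollaries. The finiteness proviso holds almost everywhere whenever $E\|\theta\|^2<\infty$, since $r_k(x)\le2\mu_2(x)+2E\|\theta\|^2$. Likewise, it holds in Theorem 1 whenever $EL(\theta,b)<\infty$ for some $b$, since $r_1(x)\le\ell_b(x)+EL(\theta,b)$.

## V. The Exceptional Cases

The two provisos are not stated in [1]. The following examples, both with $k=1$, show that the theorems are false without them.

*Infinite risk:* Let $x$ be uniform on $[-1,1]$, let $\theta=1/x$ for $x\ne0$, and let $L(a,b)=|a-b|^s$ with $s=1$ or $2$. The continuity hypotheses hold at every $x\neq0$, and $r^*=0$. For $x>0$, the sample $x_1$ is the nearest neighbor whenever $0<x_1<x$ and $x_2,\dots,x_n<0$. Hence

$$r_n(x)\ge2^{-n}\int_0^x\Big|\frac1y-\frac1x\Big|^s\,dy=\infty\qquad\text{for all }n, \tag{15}$$

and the case $x<0$ is symmetric. The regression function $1/x$ appears in [1] to show that $R_n$ can be infinite. By (15), the conditional risk is infinite as well, once it is averaged over the neighbor.

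*No common exceptional set:* Let $X=\Theta=[0,1]$ with the usual Borel sets and the usual metric on $X$. Let $x$ be uniform, let $\theta=x$, and let $L(a,b)=\mathbf 1\{a\ne b\}$. This loss is a bounded metric, and each $\ell_a(y)=\mathbf 1\{y\ne a\}$ is continuous except at the single point $a$. Yet $r^*(x)=0$, while $r_n(x)=1$ for all $n$ and $x$.

## VI. Conclusions

Inequality (4) shows that, at a support point $x$ where $h_x$ is finite and continuous at $(x,\dots,x)$, there are only two possibilities. Either the conditional risk is infinite for every sample size, or it converges to the risk of the same rule supplied with $k$ independent parameters drawn at $x$ itself. In the latter case,

$$r^*(x)\le r(x)\le2r^*(x)\quad\text{for metric loss},$$

$$r(x)=(1+1/k)\,r^*(x)\quad\text{for squared-error loss}.$$

Under the boundedness, or the Lipschitz and moment conditions, of the corollaries, the first possibility has probability zero and the same relations hold between $R$ and $R^*$.
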